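\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}

\title{On the Convex $k$-Sparse Decomposition:\\ A Proof by One Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\ell_1$-norm invariant convex $k$-sparse
decomposition of Xu and Xu and of Cai and Zhang. One vector and one weight are
written down for each set of $k$ coordinates, and the decomposition follows
because the terms of a finite sum cancel in pairs. The weights are those of
Sampford's sampling design. The proof uses no induction, no ordering of the
components and no theorem on convex sets.
\end{abstract}

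\noindent{\bf Keywords:} Convex $k$-sparse decomposition, restricted isometry
property, Sampford sampling, sparse recovery.

\section{Introduction}

Many guarantees for $\ell_1$ minimization are stated in terms of two constants
introduced by Cand\`es and Tao \cite{CT}. Call a vector {\it $k$-sparse} if at
most $k$ of its components are nonzero. Given $\Phi\in\R^{n\times p}$ with
$2k\le p$, let $\delta_k$ and $\theta_{k,k}$ be the least numbers for which
\[
\big|\,\|\Phi c\|_2^2-\|c\|_2^2\,\big|\le\delta_k\|c\|_2^2,
\qquad
|\langle\Phi c,\Phi c'\rangle|\le\theta_{k,k}\|c\|_2\|c'\|_2
\]
whenever $c$ and $c'$ are $k$-sparse and disjointly supported.

These inequalities concern sparse vectors only, so other vectors must first be
cut into sparse pieces. Xu and Xu \cite{XX} and Cai and Zhang \cite{CZ2} showed
that this can be done by a convex combination in which every piece keeps the
$\ell_1$ norm and obeys an $\ell_\infty$ bound (Theorem \ref{thm:main} below).
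The decomposition leads to the sharp recovery conditions
$\delta_{tk}<\sqrt{(t-1)/t}$, $t\ge4/3$, in \cite{CZ2}. In \cite{XX} it gives a
short derivation of the condition $\delta_k+\theta_{k,k}<1$ of \cite{CZ1}.

Both original proofs sort the components, build a family of vectors with one
nonzero component fewer, and continue by induction. Two other routes are
available. The standard one observes that a vertex of the polytope
$\{\vw\in[0,C/k]^n:\sum_i\vw(i)=s\}$ has at most one component strictly between
$0$ and $C/k$ (compare \cite[Lemma 1]{BHW}), and so is $k$-sparse when $s\le C$.
This is brief, but it leaves the existence of the convex combination to
Minkowski's theorem. Carrying that step out gives a recursion again, as in the
pivotal method of Deville and Till\'e \cite{DT}. The other route finds a
threshold, keeps the components above it, and samples the rest with prescribed
inclusion probabilities; see Barnes et al.\ \cite{B}.

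In this note the whole decomposition is written down at once and checked by a
single cancellation. This is the sense in which the proof is simpler: there are
no intermediate vectors, no threshold to locate, and no existence theorem to
quote. Two ingredients are borrowed. Sharing mass among $k$ components in
proportion to the room left below $C/k$ is an idea of Xu and Xu, who remove one
component at a time in this way. The weights go back to Sampford \cite{S}, whose
design was extended to non-integer totals by Bondesson and Grafstr\"om \cite{BG}
and by Niazadeh, Paes Leme and Schneider \cite{NPS}. Our observation is that the
two ingredients cancel term by term, whatever the value of the $\ell_1$ norm.
Remark \ref{rem:credit} gives the precise relation to these formulas.

Section 2 contains the proof. Section 3 recalls how the condition
$\delta_k+\theta_{k,k}<1$ follows.

\section{The Convex $k$-Sparse Decomposition}

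We write $\vv(i)$ for the $i$th component of $\vv$, and $\ve_1,\dots,\ve_n$ for
the standard basis of $\R^n$. The following is \cite[Theorem 2.1]{XX}.

\begin{theorem}\label{thm:main}
Let $1\le k\le n$ be integers and let $C>0$. Every $\vv\in\R^n$ with
$\|\vv\|_1\le C$ and $\|\vv\|_\infty\le C/k$ is a convex combination of finitely
many $k$-sparse vectors $\vw$, each satisfying
\begin{equation}\label{eq:norms}
\|\vw\|_1=\|\vv\|_1\qquad\mbox{and}\qquad\|\vw\|_\infty\le\frac Ck .
\end{equation}
\end{theorem}

\begin{proof}
The statement is unaffected by changing the signs of coordinates, and it is
trivial for $k$-sparse $\vv$. So let $\vv\ge0$ have more than $k$ nonzero
components. Put $\eta_i=C/k-\vv(i)\ge0$, and for each $k$-element set
$A\subseteq\{1,\dots,n\}$ put
\[
a_A=\sum_{i\in A}\eta_i,\qquad
b_A=\sum_{j\notin A}\vv(j),\qquad
q_A=\prod_{i\in A}\vv(i)\prod_{j\notin A}\eta_j .
\]
Then $b_A>0$ and $a_A-b_A=C-\|\vv\|_1\ge0$. Move all the mass into $A$ by setting
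\[
\vw_A=\vv+\frac1{a_A}\sum_{i\in A,\ j\notin A}\eta_i\,\vv(j)\,(\ve_i-\ve_j).
\]
This vector vanishes outside $A$, equals $\vv(i)+(b_A/a_A)\eta_i\in[0,C/k]$ at
$i\in A$, and has the same sum of components as $\vv$. Hence it is $k$-sparse and
satisfies (\ref{eq:norms}). Moreover,
\begin{equation}\label{eq:cancel}
\sum_A a_Aq_A(\vw_A-\vv)
=\sum_A\ \sum_{i\in A,\ j\notin A}q_A\,\eta_i\,\vv(j)\,(\ve_i-\ve_j)=0 .
\end{equation}
Indeed, passing from $A$ to $B=(A\setminus\{i\})\cup\{j\}$ replaces the factor
$\vv(i)\eta_j$ of $q_A$ by $\vv(j)\eta_i$. Thus
$q_A\,\eta_i\,\vv(j)=q_B\,\eta_j\,\vv(i)$, and the terms indexed by $(A,i,j)$ and
$(B,j,i)$ cancel.

At most $k$ components of $\vv$ equal $C/k$, and more than $k$ are positive. So
some $A$ contains $\{i:\eta_i=0\}$ and lies in the support of $\vv$, which gives
$q_A>0$. Dividing (\ref{eq:cancel}) by $Z=\sum_Aa_Aq_A>0$ yields the convex
combination
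\begin{equation}\label{eq:formula}
\vv=\sum_A\frac{a_Aq_A}{Z}\,\vw_A ,
\end{equation}
as required.
\end{proof}

For example, when $k=2$ and $C=8$, formula (\ref{eq:formula}) gives
\[
(3,2,1)=\tfrac{54}{88}\big(\tfrac{10}3,\tfrac83,0\big)
+\tfrac{24}{88}\big(\tfrac72,0,\tfrac52\big)
+\tfrac{10}{88}\big(0,\tfrac{16}5,\tfrac{14}5\big).
\]

\begin{remark}
Since $q_A=0$ unless $A$ lies in the support of $\vv$, every vector of positive
weight is supported there, as required in the version of
\cite[Lemma 1.1]{CZ2}. The $\binom nk$ terms of (\ref{eq:formula}) can be listed
with $O\big(n\binom nk\big)$ arithmetic operations. This is polynomial in $n$ for
fixed $k$; the cost stated in \cite{XX} for the recursive construction is
$O(k^{n-k})$. We have not tried to minimize the number of terms.
\end{remark}

\begin{remark}\label{rem:credit}
Scale so that $C=k$, and write $s=\|\vv\|_1$. If $s=k$, then $\vw_A$ is the
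indicator vector $\mathbf 1_A$, and (\ref{eq:formula}) is Sampford's theorem
\cite{S} that his design has inclusion probabilities $\vv(i)$. If $k-1<s<k$, the
formula of \cite[Section 6.1]{NPS} gives the vertex $\mathbf 1_A-(k-s)\ve_i$,
$i\in A$, a weight proportional to $q_A\eta_i$. Collecting the vertices with
support $A$ turns it into (\ref{eq:formula}). That formula is obtained in
\cite{NPS} from a general theorem proved with zonotope tilings. We therefore do
not claim the identity as new in these two cases. The pairing in
(\ref{eq:cancel}), which is the detailed balance argument familiar from
reversible Markov chains, proves it directly and for all $s\le k$ at once.
\end{remark}

\section{An RIP Condition for Sparse Recovery}

For completeness we include the application made in \cite{XX}. The result is due
to Cai and Zhang \cite{CZ1}, and the deduction is that of Xu and Xu. For an index
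set $Q$, let $h_Q$ agree with $h$ on $Q$ and vanish elsewhere.

\begin{theorem}
Suppose that $\delta_k+\theta_{k,k}<1$. Then every $k$-sparse $\beta\in\R^p$ is
the unique minimizer of $\|\gamma\|_1$ subject to $\Phi\gamma=\Phi\beta$.
\end{theorem}

\begin{proof}
Suppose that $h\ne0$, $\Phi h=0$ and $\|\beta+h\|_1\le\|\beta\|_1$. If $Q$ is the
support of $\beta$, the triangle inequality gives $\|h_{Q^c}\|_1\le\|h_Q\|_1$.
Let $T$ index $k$ components of $h$ of largest absolute value, let $S=T^c$, and
put $C=\|h_T\|_1>0$. Then
\[
\|h_S\|_1\le\|h_{Q^c}\|_1\le\|h_Q\|_1\le C,\qquad \|h_S\|_\infty\le C/k .
\]
Theorem \ref{thm:main}, applied in $\R^S$, expresses $h_S$ as a convex
combination $\sum_tx_t\vw_t$ of $k$-sparse vectors supported in $S$, with
$\|\vw_t\|_2\le C/\sqrt k\le\|h_T\|_2$. Since $\Phi h_T=-\Phi h_S$,
\[
(1-\delta_k)\|h_T\|_2^2\le\|\Phi h_T\|_2^2
=-\sum_tx_t\langle\Phi h_T,\Phi\vw_t\rangle\le\theta_{k,k}\|h_T\|_2^2 .
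\]
As $h_T\ne0$, this contradicts $\delta_k+\theta_{k,k}<1$.
\end{proof}

\end{document}
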